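\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\setcitestyle{authoryear}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bb}{\pmb{\beta}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{\bf Minimax rates in semi-functional partial linear regression with missing responses at random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar response, missing at random, depends linearly on a vector and through a H\"older operator on a functional variable. For every distribution of that variable on a separable semi-metric space, we show that one geometric quantity determines the minimax risk for the vector parameter, up to a polynomial change of the sample size and polynomially small terms. In the logarithmic regime typical of functional data, this gives the risk up to constants. Small-ball probabilities do not determine the rate, and $k$NN estimators do not in general attain it. For a Brownian covariate, the supremum norm and Lipschitz operators, the minimax rate is $(\log n)^{-3}$, while kernel and $k$NN estimators cannot do better than $(\log n)^{-1}$. Missingness alone can cause the whole loss from the rate $n^{-1/2}$.
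\end{abstract}

\section{Introduction}

We study the Semi-Functional Partial Linear (SFPL) regression model
\begin{equation}\label{model}
Y=X^{\top}\bb+m(\cX)+\varepsilon,\qquad \E(\varepsilon\mid X,\cX)=0 .
\end{equation}
Here $Y$ is real, $X$ and the unknown parameter $\bb$ belong to $\mathbb{R}^p$, and $m(\cdot)$ is an unknown operator. The functional covariate $\cX$ has law $\mu$ on a separable space $\cF$ with a semi-metric $d$. As usual, $d$ is symmetric and obeys the triangle inequality, and the closed balls $B(\chi,r)$ are measurable.

Model (\ref{model}) goes back to \cite{av06}, who used kernel weights; $k$NN weights were treated by \cite{lav20}. Both papers obtain $\sqrt n$-consistent estimators of $\bb$, under conditions that require the probabilities of small balls to be at least polynomial in the radius. This excludes Brownian motion and the other standard models for random curves. For such curves the nonparametric component is known to be hard to estimate: see \cite{mas12} for pointwise risk and \cite{mei16} for the worst case over designs. Recently \cite{liu26} found the sharp rate for Lipschitz regression under Gaussian laws on a Hilbert space, building on \cite{agm24}; see also \cite{bk25}. These results do not give the rate for $\bb$, since a parameter can often be estimated much faster than the nuisance functions. For semiparametric functionals, the lower bounds of \cite{rob09} concern Euclidean covariates, and those of \cite{hs26} take a worst case over nuisance classes.

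We allow the response to be missing at random (MAR). Let $\delta$ indicate that $Y$ is observed. The data are $n$ independent copies of $(\delta Y,\delta,X,\cX)$, and
\begin{equation}\label{MAR}
P(\delta=1\mid Y,X,\cX)=P(\delta=1\mid X,\cX).
\end{equation}
Estimators for (\ref{model})--(\ref{MAR}) were developed by \cite{ws07} for finite-dimensional $\cX$ and by \cite{lin19} for functional $\cX$. Our starting point is \cite{an26}, who proposed three $k$NN estimators on an abstract semi-metric space. Under small-ball and entropy conditions, they found that $m(\cdot)$ has no effect on the rate for $\bb$.

The aim of this paper is to find the best rate for $\bb$ on an abstract space without such conditions. We define a function $\rho$, the \emph{resolution} of $(\cF,d,\mu)$, which measures how nearly constant a Lipschitz function can be made on a set chosen from a dictionary. Let $\alpha$ and $\gamma$ be the H\"older exponents of $m$ and of the regression of $X$ on $\cX$ among complete cases. We prove that the minimax risk is of order $\rho(n)^{\alpha+\gamma}$ whenever $\rho(n^2)\asymp\rho(n)$, with no other assumption on the space or on $\mu$. We then compute $\rho$ for Gaussian and diffusion covariates, and show that local averaging loses a power of $\log n$. To our knowledge, no minimax rate for $\bb$ was previously available for any of these covariates.

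Section \ref{main} contains the estimator, the theorems and a discussion. Appendix \ref{app} contains the technical lemmas, followed by the proofs.

\section{Estimators and main results}\label{main}

Kernel and $k$NN methods remove $m(\cdot)$ by comparing observations that lie in a common ball. Their rates are expressed through the small-ball function and Kolmogorov's entropy,
$$
\phi(r)=\sup_{\chi\in\cF}\mu(B(\chi,r)),\qquad
\psi_S(r)=\log\big(\text{least number of balls of radius $r$ covering $S$}\big).
$$
On a small ball, all Lipschitz functions are nearly constant. To estimate $\bb$, however, it is enough to find one set on which the few functions in the model are nearly constant. That set need not have a small diameter, and it can be sought among exponentially many candidates.

Let $\cL$ be the class of $1$-Lipschitz functions $f:\cF\to[-1,1]$. For $f=(f_1,\ldots,f_q)$ and a measurable set $A$, put
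$$
s_A(f)^2=\sum_{l=1}^q\Var\big(f_l(\cX)\mid \cX\in A\big).
$$
A \emph{dictionary of order} $N\ge1$ is a finitely supported probability $Q$ on the sets $A$ with $\mu(A)\ge1/N$. Define
\begin{equation}\label{rho}
\rho_q(N)=\inf\Big\{h>0:\ \text{some $Q$ of order $N$ has } Q\{A:s_A(f)\le h\}\ge e^{-N}\text{ for all } f\in\cL^q\Big\}.
\end{equation}
If $Q$ is uniform on at most $e^N$ sets, the requirement is that every $f$ have standard deviation at most $h$ on one of them. The \emph{resolution} is $\rho=\rho_1$. It is nonincreasing, at most $1$, and depends only on $(\cF,d,\mu)$. It is a statistical relative of the Ramsey--Dvoretzky--Milman property (\citealt{pes06}).

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the largest absolute entry of a matrix, and $[t]_a=\max\{-a,\min(t,a)\}$, applied entrywise. Positive constants $c,C$ may change from line to line.

\subsection{Arbitrary functional covariates}

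\subsubsection{Construction of the estimator}\label{constr}

Let $\cP$ be the class of laws specified in Section \ref{assum}. Put $N=n^{1/10}$, $q=2p+2$ and $h_n=\rho_q(N)+1/n$. Fix a dictionary $Q$ that meets the requirement in (\ref{rho}) with $h=h_n$. With $Z=(1,X^\top,Y)^\top$, consider the complete-case moments on $A$ and their truncated empirical version,
$$
\mathbf M_P(A)=\E_P\big(\delta 1_A(\cX)ZZ^\top\big),\qquad
\widehat{\mathbf M}(A)=\frac1n\sum_{i=1}^n\delta_i1_A(\cX_i)\,[Z_iZ_i^\top]_{N^2}.
$$
Choose a finite set $\cP^*\subset\cP$ such that each $P\in\cP$ has some $P^*\in\cP^*$ with $|\mathbf M_P(A)-\mathbf M_{P^*}(A)|_\infty\le N^{-2}$ on the support of $Q$. This is possible because only finitely many bounded numbers are involved. With $L$ as in (A1) below, let $\widehat P$ be the first minimizer over $P'\in\cP^*$ of
\begin{equation}\label{crit}
Q\Big\{A:\ |\widehat{\mathbf M}(A)-\mathbf M_{P'}(A)|_\infty>(L+2)N^{-2}\Big\}.
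\end{equation}
The estimator $\widehat\bb$ is the vector parameter of $\widehat P$. It is a minimum distance estimator in the spirit of \cite{yat85}.

\subsubsection{Assumptions}\label{assum}

Write $\Delta_1(\cX)=P(\delta=1\mid\cX)$, $g_j^C(\cX)=\E(X_j\mid\cX,\delta=1)$ and $g^C=(g^C_1,\ldots,g^C_p)$. Fix $\alpha\in(0,1]$, $\gamma\in[0,1]$, $L\ge p^2+1$ and $\kappa\in(0,1/2]$. The class $\cP$ consists of the laws that satisfy (\ref{model}), (\ref{MAR}) and the following conditions.

\medskip
\noindent(A1) $\cX$ has law $\mu$, $|\bb|\le L$ and $\E(|X|^4+Y^4\mid\cX)\le L$.

\smallskip
\noindent(A2) The operators $m,g_1^C,\ldots,g_p^C$ are bounded by $L$ in absolute value, and
\begin{itemize}
\item[(i)] $|m(\chi)-m(\chi')|\le L\,d(\chi,\chi')^\alpha$;
\item[(ii)] if $\gamma>0$, then $|g_j^C(\chi)-g_j^C(\chi')|\le L\,d(\chi,\chi')^\gamma$ for every $j$.
\end{itemize}
(A3) $\Delta_1(\cX)\ge\kappa$, and the eigenvalues of $\Var(X\mid\cX,\delta=1)$ are at least $\kappa$.

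\begin{remark}
The case $\gamma=\alpha$ corresponds to the smoothness assumed by \cite{an26}. The case $\gamma=0$ allows a missingness mechanism with no smoothness at all. The variance condition in (A3) is a pointwise form of their positive definiteness condition; our lower bounds hold a fortiori under the averaged form. Nothing is assumed about $\mu$, and $\Delta_1$ need not be smooth.
\end{remark}

The lower bounds hold in each of two small submodels. In $\cP_1\subset\cP$, no response is missing. In $\cP_2\subset\cP$, the vector $X$ is uniform on $\{-1,1\}^p$ and independent of $\cX$, and $\Delta_1\equiv1/2$. For $\cP'\subset\cP$, let
$$
R_n(\cP')=\inf_{\widetilde\bb}\ \sup_{P\in\cP'}\E_P|\widetilde\bb-\bb| ,
$$
where the infimum is over all estimators, which may depend on $\mu$.

\subsubsection{Asymptotic results}

The first theorem is our main result.

\begin{theorem}\label{th1}
There are positive constants $b=b(p)$ and $c,C,n_0$, depending only on $(p,L,\kappa)$, such that for every $(\cF,d,\mu)$, every $\cP'\in\{\cP,\cP_1,\cP_2\}$ and every $n\ge n_0$ we have:
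\begin{itemize}
\item[(i)] $R_n(\cP')\ge c\,\rho(n^{15})^{\alpha+\gamma}$, provided that $\rho(n^{15})>1/n$.
\item[(ii)] $\sup_{P\in\cP}\E_P|\widehat\bb-\bb|\le C\big(\rho(n^{b})+n^{-b}\big)^{\alpha+\gamma}$.
\end{itemize}
In particular, if $\rho>0$ and $\rho(N^2)\asymp\rho(N)$ as $N\to\infty$, then
$$
R_n(\cP)\asymp R_n(\cP_1)\asymp R_n(\cP_2)\asymp\rho(n)^{\alpha+\gamma},
$$
and $\widehat\bb$ attains this rate.
\end{theorem}

The second theorem compares the resolution with the usual quantities $\phi$ and $\psi_S$.

\begin{theorem}\label{th2}
For every $(\cF,d,\mu)$ and $N\ge1$ we have:
\begin{itemize}
\item[(i)] If $\phi(r)>1/N$, then $\rho(N)\le r$.
\item[(ii)] If $0<r\le1/2$, $\phi(6r)\le1/(64N^2)$ and $\mu(S)\ge1-1/(4N)$, then
$$\rho(N)\ge \frac{r}{8\psi_S(r)+24}.$$
\end{itemize}
The order in (i) can be attained:
\begin{itemize}
\item[(iii)] Let $H>0$ and let $\mu$ be the fair coin measure on $\{0,1\}^{\mathbb N}$. Put $d(\chi,\chi')=k^{-H}$ when $\chi,\chi'$ first differ at place $k$. Then $-\log\phi(r)\asymp r^{-1/H}$ as $r\to0$, and $\rho(N)\asymp(\log N)^{-H}$.
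\end{itemize}
\end{theorem}

\subsection{Gaussian and diffusion covariates}

\subsubsection{Additional assumptions}

Now let $\cF$ be a separable Banach space with $d(\chi,\chi')=\|\chi-\chi'\|$. Let $\mu_0$ be a centred Gaussian law on $\cF$ with Cameron--Martin space $\bH$, and let $H>0$.

\medskip
\noindent(A4) $-\log\mu_0(B(0,r))\asymp r^{-1/H}$ as $r\to0$, and $\mu$ has a density $\theta$ with respect to $\mu_0$ such that $\int(\theta^2+\theta^{-1})\,d\mu_0<\infty$.

\smallskip
\noindent(A5) Some orthonormal basis $(e_i)$ of $\bH$ satisfies $\big\|\sum_{k\le i<2k}\pm e_i\big\|\le Ck^{-H}$ for all $k\ge1$ and all choices of signs.

\begin{remark}\label{ex}
Both assumptions hold in the following cases; see \cite{ls01} for the small-ball estimates.
\begin{itemize}
\item[(a)] A centred Gaussian law on a Hilbert space with covariance eigenvalues $\lambda_i\asymp i^{-2H-1}$. The Karhunen--Lo\`eve basis gives the bound $(k\lambda_k)^{1/2}$ in (A5).
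\item[(b)] Brownian motion on $[0,1]$ with the supremum norm or an $L^a$ norm, $1\le a<\infty$, and $H=1/2$. Use the Schauder basis: its $2^j$ functions of level $j$ have non-overlapping supports and height $2^{-j/2-1}$.
\item[(c)] A diffusion started at $0$ with unit volatility and bounded measurable drift, with the norms of (b) and $H=1/2$. Its Girsanov density has finite moments of all positive and negative orders.
\end{itemize}
\end{remark}

\subsubsection{Asymptotic results}

\begin{theorem}\label{th3}
Let $\cP'\in\{\cP,\cP_1,\cP_2\}$.
\begin{itemize}
\item[(i)] Under (A4) and (A5), $\rho(N)\asymp(\log N)^{-H-1}$ and
$$R_n(\cP')\asymp(\log n)^{-(H+1)(\alpha+\gamma)}.$$
\item[(ii)] Under (A4) alone, for large $n$,
$$c(\log n)^{-(H+1)(\alpha+\gamma)}\le R_n(\cP')\le C(\log n)^{-(H+1/2)(\alpha+\gamma)}.$$
\end{itemize}
\end{theorem}

\subsection{Kernel and $k$NN estimators}

\subsubsection{Construction of the estimators}

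Let $\mathbf X$ and $\mathbf Y$ collect the $X_i$ and the $Y_i$. Let $\mathbf W\ne\mathbf I$ be any $n\times n$ matrix computed from $\cX_1,\ldots,\cX_n$, with nonnegative entries and unit row sums. For complete data, put
\begin{equation}\label{knn}
\widehat\bb^{\mathbf W}=(\mathbf X^\top\mathbf S\mathbf X)^{-1}\mathbf X^\top\mathbf S\mathbf Y,\qquad \mathbf S=(\mathbf I-\mathbf W)^\top(\mathbf I-\mathbf W).
\end{equation}
This covers the estimators of \cite{av06} and \cite{lav20}, for any nonnegative kernel and any semi-metric, bandwidth or $k$ chosen from the curves. On $\cP_1$, the complete-case, imputation and inverse marginal probability weighted estimators of \cite{an26} also reduce to (\ref{knn}).

\subsubsection{Asymptotic results}

\begin{theorem}\label{th4}
Let $p=1$. For large $n$ and every rule $\mathbf W$, the risk $\sup_{P\in\cP_1}\E_P|\widehat\bb^{\mathbf W}-\bb|$ is at least
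\begin{itemize}
\item[(i)] $c(\log n)^{-(H+1/2)(\alpha+\gamma)}$ in the Hilbert case of Remark \ref{ex}(a);
\item[(ii)] $c(\log n)^{-(\alpha+\gamma)/2}$ for Brownian motion with the supremum norm.
\end{itemize}
\end{theorem}

\subsection{Some comments on the results}

The small-ball function does not determine the rate for $\bb$. The three designs below all have $-\log\phi(r)\asymp r^{-2}$, and the table is for $\alpha=\gamma=1$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Design & Minimax rate & Lower bound for (\ref{knn})\\
\midrule
Coin sequences, $H=1/2$ & $(\log n)^{-1}$ & $(\log n)^{-1}$\\
Brownian motion, $L^2$ norm & $(\log n)^{-3}$ & $(\log n)^{-2}$\\
Brownian motion, supremum norm & $(\log n)^{-3}$ & $(\log n)^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
By Theorem \ref{th3}(ii), the small-ball rate $\phi^{-1}(1/n)^{\alpha+\gamma}$ is suboptimal for every Gaussian law satisfying (A4), in any norm. On the other hand, no estimator is uniformly $\sqrt n$-consistent for these laws. This does not contradict \cite{an26}, whose condition $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$ fails for them. In the Hilbert case, $\rho(n)$ has the order of the scalar regression rate of \cite{liu26}. For Lipschitz operators the rate for $\bb$ is therefore the square of the regression rate, and higher-order bias corrections cannot improve its order.

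We turn to the missing responses. In $\cP_2$, the average $n^{-1}\sum_iX_iY_i$ would be $\sqrt n$-consistent if every response were observed. Missingness makes this submodel as hard as the full model, although $\E(X\mid\cX)$ and $\Delta_1$ are known constants. This is a quantitative form of the phenomenon described by \cite{rr97}. Smoothness of $g^C$ is not a technical convenience either: passing from $\gamma=\alpha$ to $\gamma=0$ halves the exponent.

The results have three limitations. First, the powers of $n$ in Theorem \ref{th1} are not optimized, and the theorem does not give the exact rate when $\rho(N^2)/\rho(N)\to0$, as happens in finite dimension. Second, $\widehat\bb$ uses $\mu$ and is not meant for computation. Third, we do not know whether (A5) can be removed from Theorem \ref{th3}(i).

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Technical lemmas}

The first lemma collects known facts; see \cite{bog98}, Chapters 2--5, and \cite{ls01}. Let $\bH_1$ be the unit ball of $\bH$ and $\Phi$ the standard normal distribution function.

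\begin{lemma}\label{gauss}
A centred Gaussian law $\mu_0$ on a separable Banach space has the following properties.
\begin{itemize}
\item[(i)] $\phi(r)=\mu_0(B(0,r))$, and $\mu_0(B(z,r))\ge e^{-t^2/2}\phi(r)$ for $z\in t\bH_1$. Hence a subset of $t\bH_1$ with mutual distances greater than $2r$ has at most $e^{t^2/2}/\phi(r)$ points (\citealt{kl93}).
\item[(ii)] $\mu_0(B(0,r)+t\bH_1)\ge\Phi(\Phi^{-1}(\phi(r))+t)$ for $t\ge0$.
\item[(iii)] For any orthonormal basis $(e_i)$ of $\bH$ and independent standard normal $\xi_i$, the series $\sum_i\xi_ie_i$ converges a.s.\ and has law $\mu_0$.
\item[(iv)] A Lipschitz function $u$ has a gradient $\nabla u\in\bH$ almost everywhere. If $\widehat u(\nu)$ are its coefficients in the orthonormal basis of Hermite products in $(\xi_i)$, and $\partial_iu=\langle\nabla u,e_i\rangle_{\bH}$, then $\int(\partial_iu)^2d\mu_0=\sum_\nu\nu_i\widehat u(\nu)^2$.
\end{itemize}
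\end{lemma}

The next lemma is the core of the paper. At any scale below the resolution, it produces a random Lipschitz function that a sample cannot distinguish from independent noise of constant variance. Step 2 is the pinning argument of \cite{mon08} and \cite{rt12}. The penalized maximum in Step 4 is modelled on max-stable processes (\citealt{br77}). For other reductions from hardness of learning to hardness of testing, see \cite{kol18} and \cite{jp25}.

\begin{lemma}\label{noise}
Let $q\ge1$ and let $n$ be larger than a constant depending only on $q$. Suppose that $\rho_q(n^{q+14})>h\ge1/n$. Then one can define, on one probability space,
\begin{itemize}
\item[(i)] a random function $u:\cF\to[-1,1]$ with finitely many realizations, each $(160q/h)$-Lipschitz;
\item[(ii)] i.i.d.\ pairs $(\cX_i,U_i)$, $i\le n$, with $\cX_i\sim\mu$, $|U_i|\le1$ and $(\cX_1,\ldots,\cX_n)$ independent of $u$,
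\end{itemize}
in such a way that
\begin{equation}\label{noise-eq}
\E(U_i\mid\cX_i)=0,\qquad\E(U_i^2\mid\cX_i)=\tfrac19,\qquad\E|u(\cX_i)-U_i|\le n^{-2}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Put $N=n^{q+14}$ and note that $h<\sqrt q$. Constants depend only on $q$.

\smallskip
\emph{Step 1: a prior.} By separability, every sequence in $\cL^q$ has a pointwise convergent subsequence. Thus $\cL^q$ is totally bounded in $L^2(\mu)$. Take $h'\in(h,\rho_q(N))$ and a finite $(h'-h)/\sqrt N$-net $\cL_0\subset\cL^q$. If $\mu(A)\ge1/N$, then $|s_A(f)-s_A(f')|\le\sqrt N\|f-f'\|_{L^2(\mu)}$. So no dictionary of order $N$ satisfies $Q\{A:s_A(f)\le h\}\ge e^{-N}$ for all $f\in\cL_0$, since this would give $\rho_q(N)\le h'$.

The sets $A$ induce only finitely many subsets $\{f\in\cL_0:s_A(f)\le h\}$. The minimax theorem for finite games therefore gives a probability $\pi_0$ on $\cL_0$ with
\begin{equation}\label{pi0}
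\pi_0\{f:s_A(f)\le h\}<e^{-N}\quad\text{whenever }\mu(A)\ge1/N .
\end{equation}

\emph{Step 2: conditioning makes the values nearly independent.} Let $\bar f$ be $f$ rounded down to the grid $n^{-4}\mathbb Z^q$. It takes at most $(2n^4+1)^q\le e^n$ values. Draw $f\sim\pi_0$ and, independently, an i.i.d.\ sequence $\cX_1,\cX_2,\ldots$ from $\mu$. Write $V_i=\bar f(\cX_i)$ and $D_t=(\cX_i,V_i)_{i\le t}$. With $\Ent$ denoting Shannon entropy, put
$$
E_t=\Ent(V_{t+1}\mid\cX_{t+1},D_t)\in[0,n].
$$
Given $D_t$ and $\cX_{t+1},\ldots,\cX_{t+n}$, let $I_t$ be the Kullback--Leibler divergence of the law of $(V_{t+1},\ldots,V_{t+n})$ from the product of its marginals. The chain rule and exchangeability give $\E I_t=\sum_{i=0}^{n-1}(E_t-E_{t+i})$. For $T=n^{13}$, telescoping yields
$$
\sum_{t=0}^{T-1}\E I_t\le\sum_{i=0}^{n-1}in\le n^3/2 .
$$
Fix $t<T$ with $\E I_t\le n^{-10}/2$. Then $\E(I_t\mid D_t)\le n^{-10}$ with probability at least $1/2$.

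Given $D_t$, the law of $f$ is $\pi_0$ conditioned on a cell of the partition of $\cL_0$ induced by the rounded values at $\cX_1,\ldots,\cX_t$. There are at most $e^{nT}$ cells. So, with probability at least $3/4$, the observed cell has $\pi_0$-mass at least $e^{-nT}/4$. Fix a value of $D_t$ with both properties and call the conditional law $\pi$.

For fresh points $\cX_1,\ldots,\cX_n$ and $f\sim\pi$, let $\tau$ be the total variation distance between the law of $(\bar f(\cX_i))_{i\le n}$ given the points and the product of its marginals. Pinsker's inequality gives
\begin{equation}\label{tv}
\E\tau\le n^{-5}.
\end{equation}
Since $4e^{nT-N}\le1/2$, (\ref{pi0}) gives
\begin{equation}\label{spread}
\E_\pi s_A(f)^2\ge h^2/2\quad\text{whenever }\mu(A)\ge1/N .
\end{equation}

\emph{Step 3: the values fluctuate at almost every point.} Put
$$
a(\chi)=\E_\pi f(\chi),\qquad v(\chi)=\E_\pi|f(\chi)-a(\chi)|^2,\qquad B=\{v<h^2/4\}.
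$$
Split $[-1,1]^q$ into at most $Cn^q$ cubes of diameter at most $h/2$. Let $A$ be the part of $B$ on which $a$ lies in a given cube, with centre $a_0$. If $\mu(A)>0$, then
$$
\E_\pi s_A(f)^2\le\E\big(v(\cX)+|a(\cX)-a_0|^2\mid\cX\in A\big)<h^2/2 .
$$
By (\ref{spread}), $\mu(A)<1/N$. Hence $\mu(B)\le Cn^{-14}$.

Put $\lambda=h/(20q)$. From independent draws $f^{(1)},\ldots,f^{(2q)}$ of $\pi$, form
$$
w=\frac1{2q}\sum_{l=1}^q\big(f_l^{(l)}-f_l^{(q+l)}\big)\in\cL .
$$
Each $w(\chi)$ is symmetric, and
\begin{equation}\label{w}
\E w(\chi)^2=\frac{v(\chi)}{2q^2}\ge50\lambda^2\qquad(\chi\notin B).
\end{equation}

\emph{Step 4: making the variance constant.} The variance in (\ref{w}) may come from rare large values, whose size and frequency depend on $\chi$. A penalized maximum turns it into a fluctuation of size $\lambda$ with probability bounded below, at all $\chi\notin B$ at once.

Let $K$ be the least integer with $2^K\ge2/\lambda^2$. With independent copies $w_{kj}$ of $w$, define the $1$-Lipschitz function
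$$
\zeta=\max_{0\le k\le K}\ \max_{1\le j\le2^k}\,(w_{kj}-k\lambda).
$$
Fix $\chi\notin B$, and let $F$ and $G$ be the distribution functions of $w(\chi)$ and $\zeta(\chi)$. Then
\begin{equation}\label{rec}
G(x)=\prod_{k=0}^KF(x+k\lambda)^{2^k}\ \ge\ F(x)\,G(x+\lambda)^2 .
\end{equation}
Let $x_0$ be a median of $\zeta(\chi)$. If $x_0<\lambda$, then $G(\lambda)\ge1/2$, so $1-F((k+1)\lambda)\le2^{-k}$ for $0\le k\le K$. By symmetry and $|w|\le1$, this would give
$$
\E w(\chi)^2\le\lambda^2+2\lambda^2\sum_{k\ge0}(k+2)^22^{-k}+2^{1-K}\le46\lambda^2,
$$
contrary to (\ref{w}). So $x_0\ge\lambda$, and (\ref{rec}) gives $G(x_0-\lambda)\ge F(0)/4\ge1/8$. For an independent copy $\zeta'$, it follows that
$$
P(|\zeta(\chi)-\zeta'(\chi)|\ge\lambda)\ge2\,P(\zeta(\chi)\ge x_0)\,G(x_0-\lambda)\ge1/8 .
$$
Now set
$$
z=[(\zeta-\zeta')/\lambda]_1,\qquad\sigma(\chi)=(\E z(\chi)^2)^{1/2},\qquad u=z/\max(1,3\sigma).
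$$
The function $z$ is $(2/\lambda)$-Lipschitz, and so is $\sigma$ by Minkowski's inequality. Thus $|u|\le1$, and $u$ has Lipschitz constant at most $8/\lambda=160q/h$. For $\chi\notin B$ we have $\sigma(\chi)^2\ge1/8$, whence $\E u(\chi)=0$ and $\E u(\chi)^2=1/9$.

\smallskip
\emph{Step 5: coupling.} The function $u$ is built from $J\le Cn^2$ independent draws $f^{(j)}$ of $\pi$. For fixed $\chi$, the value $u(\chi)$ is a function of $(f^{(j)}(\chi))_{j\le J}$ that is $(2/\lambda)$-Lipschitz in the maximum norm.

Given $\cX_1,\ldots,\cX_n$, and independently for each $j$, couple $(\bar f^{(j)}(\cX_i))_i$ maximally with a vector $(V_i^{(j)})_i$ that has the same marginals and independent coordinates. Then draw each $W_i^{(j)}$ independently from the $\pi$-law of $f(\cX_i)$ given $\bar f(\cX_i)=V_i^{(j)}$. Given the points, the $W_i^{(j)}$ are independent and $W_i^{(j)}$ has the law of $f(\cX_i)$.

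If $\cX_i\notin B$, define $U_i$ by the formula for $u(\cX_i)$, with $W_i^{(j)}$ in place of $f^{(j)}(\cX_i)$. Otherwise let $U_i=\pm1/3$ with an independent fair sign. The pairs $(\cX_i,U_i)$ are i.i.d.\ and have the required conditional moments. By (\ref{tv}),
$$
\E|u(\cX_i)-U_i|\le2\mu(B)+2Jn^{-5}+2n^{-4}/\lambda\le Cn^{-3}\le n^{-2}.\qquad\Box
$$

\begin{lemma}\label{tuples}
For integers $N$ larger than a constant depending only on $q$,
$$\rho_q\big(N^{4(q+14)}\big)\le\max\{960q\,\rho(N),\,N^{-4}\}.$$
\end{lemma}

\noindent\emph{Proof.} Otherwise, choose $h$ strictly between the two sides and apply Lemma \ref{noise} with $n=N^4$. We have $hu/(160q)\in\cL$ and $\rho(N)<h/(960q)$. So there is a dictionary $Q$ of order $N$ with $Q\{A:s_A(u)\le1/6\}\ge e^{-N}$ for every realization of $u$.

Put $\epsilon=2N^{-3/2}$. Call $A$ \emph{bad} if one of the four averages
$$
\frac1n\sum_i1_A(\cX_i)u(\cX_i)^j,\qquad\frac1n\sum_i1_A(\cX_i)U_i^j\qquad(j=1,2)
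$$
is more than $\epsilon$ away from its mean. For the first two averages the mean is taken given $u$. By Hoeffding's inequality, a fixed $A$ is bad with probability at most $8e^{-2N}$. By Markov's inequality and (\ref{noise-eq}), with positive probability the bad sets have $Q$-mass less than $e^{-N}$ and $n^{-1}\sum_i|u(\cX_i)-U_i|\le\epsilon$. For such an outcome, some $A$ with $\mu(A)\ge1/N$ satisfies
$$
s_A(u)\le\frac16,\qquad\Big|\int_Au\,d\mu\Big|\le3\epsilon,\qquad\Big|\int_Au^2d\mu-\frac{\mu(A)}9\Big|\le4\epsilon .
$$
Then $1/36\ge1/9-4N\epsilon-9N^2\epsilon^2$, which is false for large $N$. $\Box$

\begin{lemma}\label{range}
Let $\mu(S)\ge1-1/(4N)$ and $\phi(R)\le1/(64N^2)$. Let $f$ be a random element of $\cL$ such that each $f(\chi)$ is independent of the family $\{f(\chi'):d(\chi,\chi')>R\}$. If $P(|f(\chi)-x|\le4h)\le1/2$ for all $\chi\in S$ and $x\in\mathbb R$, then $\rho(N)\ge h$.
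\end{lemma}

\noindent\emph{Proof.} Fix $A$ with $\mu(A)\ge1/N$ and put $k=\lceil7N\rceil\le8N$. Independently of $f$, draw i.i.d.\ points $\chi_1',\chi_1,\ldots,\chi_k',\chi_k$ from $\mu(\cdot\mid A)$, in that order. Let $\Omega$ be the event that $|f(\chi_i)-f(\chi_i')|\le4h$ for all $i$.

Call $i$ \emph{fresh} if $\chi_i$ lies in $S$ and is farther than $R$ from all earlier points. Given the earlier points, this fails with probability at most $1/4+2kN\phi(R)\le1/2$. Given all the points, each fresh index contributes a factor of at most $1/2$ to the probability of $\Omega$. Hence $P(\Omega)\le(3/4)^k$.

If $s_A(f)\le h$, Chebyshev's inequality gives $P(\Omega\mid f)\ge(7/8)^k$. Therefore $P(s_A(f)\le h)\le(6/7)^k<e^{-N}$. Averaging over $A\sim Q$ shows that every dictionary of order $N$ fails for some realization of $f$. $\Box$

\begin{lemma}\label{entropy}
Let $\nu_1,\nu_2,\ldots$ be nonnegative integer variables with $P(\nu_i\ge l)\le a_i/\sqrt l$ for all $l\ge1$. Suppose that, for some $\tau>1$ and $D\ge1$,
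$$k^{-1}\sum_{k\le i<2k}a_i\le(D/k)^\tau\qquad(k\ge1).$$
Then $\sum_i\Ent(\nu_i)\le C_\tau D$.
\end{lemma}

\noindent\emph{Proof.} Compare the law of $\nu_i$ given $\nu_i\ge1$ with the weights $1/(2l^2)$, whose sum is less than $1$. Gibbs' inequality gives
$$
\Ent(\nu_i)\le\Ent(1_{\{\nu_i\ge1\}})+P(\nu_i\ge1)\log2+2\sum_{l\ge2}\frac{P(\nu_i\ge l)}{l-1}.
$$
Fix $t\in(0,1)$. The binary entropy of $x$ is at most $C_tx^t$, and $P(\nu_i\ge l)\le(a_i/\sqrt l)^t$. So $\Ent(\nu_i)\le C_ta_i^t$. By concavity, $\sum_{k\le i<2k}\Ent(\nu_i)\le C_tk(D/k)^{\tau t}$. Sum over the powers $k$ of two, using a fixed $t<1/\tau$ when $k\le D$ and a fixed $t>1/\tau$ when $k>D$. Both geometric sums are $O(D)$. $\Box$

\begin{lemma}\label{change}
Let $\theta=d\mu/d\mu_0$ satisfy $\int(\theta^2+\theta^{-1})d\mu_0<\infty$. Then, for large $N$, the two resolutions satisfy $\rho^{\mu}(N^4)\le2\rho^{\mu_0}(N)$ and $\rho^{\mu_0}(N^4)\le2\rho^{\mu}(N)$.
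\end{lemma}

\noindent\emph{Proof.} The hypothesis is symmetric in the two laws, so we prove the first inequality. The set $\{N^{-2}\le\theta\le N^2\}$ has $\mu_0$-mass at least $1-CN^{-2}$. Cut it into $J\le C\log N$ slices, on each of which $\theta$ varies by a factor of at most $2$.

Let $\mu_0(A)\ge1/N$, and keep those intersections of $A$ with the slices that have $\mu_0$-mass at least $1/(4NJ)$. They carry at least half of $\mu_0(A)$, and each has $\mu$-mass at least $N^{-4}$. For any $f$, the conditional $\mu_0$-variance on one of them is at most twice that on $A$. Passing to $\mu$ at most doubles it again. Draw $A$ from a dictionary of order $N$ for $\mu_0$, and then draw one of its kept pieces uniformly. Since $e^{-N}/J\ge e^{-N^4}$, the claim follows. $\Box$

\subsection{Proof of Theorem \ref{th1}}

\noindent\textit{Proof of Theorem \ref{th1}(i).} Take $1/n\le h<\rho(n^{15})$ and apply Lemma \ref{noise} with $q=1$. As in \cite{rob09}, we put the same random function in both nuisance operators. Set
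$$
s=h^\alpha/160,\qquad t=h^\gamma/160,\qquad\bb=(\beta_1,0,\ldots,0)^\top,\quad\beta_1=-st/9 .
$$
In both constructions below, $Y$ and the coordinates of $X$ take values $\pm1$. The last $p-1$ coordinates of $X$ are fair signs independent of everything else. We call the first coordinate $X^{(1)}$.

In $\cP_1$, let $\E(X^{(1)}\mid\cX)=tu(\cX)$. In $\cP_2$, let $P(\delta=1\mid Y,X,\cX)=(1+tX^{(1)}u(\cX))/2$. In both, let $\E(Y\mid X,\cX)=\beta_1X^{(1)}+su(\cX)$. Then $m=su$ and $g_1^C=tu$. For $a\in(0,1]$,
$$
|u(\chi)-u(\chi')|\le\min\{2,160\,d(\chi,\chi')/h\}\le160\,(d(\chi,\chi')/h)^a,
$$
so (A2) holds. Conditions (A1) and (A3) hold because the variables are signs and $1-t^2\ge1/2$. Let $P_0$ be the corresponding law with $u\equiv0$ and $\bb=0$.

Given $\cX$ and $u(\cX)=v$, the law of $(X^{(1)},Y)$ in $\cP_1$ is
$$
k_v(x,y)=\tfrac14(1+txv)\big(1+y(\beta_1x+sv)\big),\qquad x,y\in\{-1,1\}.
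$$
In $\cP_2$, the outcome $(\delta=1,x,y)$ has probability $k_v(x,y)/2$, and the outcome $(\delta=0,x)$ has probability $(1-txv)/4$. By (\ref{noise-eq}),
$$
\E\big(k_{U_i}(x,y)\mid\cX_i\big)=\tfrac14\big(1+xy(\beta_1+st/9)\big)=\tfrac14,\qquad\E(1-txU_i\mid\cX_i)=1 .
$$
Thus a sample generated with $U_i$ in place of $u(\cX_i)$ has exactly the law of a sample from $P_0$.

The observation laws for two values $v,v'$ are within $|v-v'|$ in total variation. So the mixture over $u$ of the laws of the sample is within $\sum_i\E|u(\cX_i)-U_i|\le1/n$ of its law under $P_0$. For any estimator, the risks under this mixture and under $P_0$ add up to at least $|\beta_1|(1-1/n)$. Hence $R_n(\cP')\ge ch^{\alpha+\gamma}$. Let $h$ increase to $\rho(n^{15})$. $\Box$

\medskip
\noindent\textit{Proof of Theorem \ref{th1}(ii).} We use the notation of Section \ref{constr}, with $h=h_n$, and first show that
\begin{equation}\label{up}
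\sup_{P\in\cP}\E_P|\widehat\bb-\bb|\le C(h^{\alpha+\gamma}+1/N).
\end{equation}
Since $|\widehat\bb-\bb|\le2L$, we may assume $h\le1$.

\smallskip
\emph{Least squares on a set.} Let $\mu(A)\ge1/N$ and $P_A=P(\cdot\mid\cX\in A,\delta=1)$. By (A3), the eigenvalues of $\mathbf V=\Var_{P_A}(X)$ are at least $\kappa$. Also, the law of $\cX$ under $P_A$ has density at most $1/\kappa$ with respect to $\mu(\cdot\mid A)$. By (\ref{MAR}), $\E(\varepsilon\mid X,\cX,\delta=1)=0$. Therefore
$$
\mathbf b_P(A):=\mathbf V^{-1}\Cov_{P_A}(X,Y)=\bb+\mathbf V^{-1}\Cov_{P_A}\big(g^C(\cX),m(\cX)\big),
$$
and
\begin{equation}\label{bias}
|\mathbf b_P(A)-\bb|\le\kappa^{-2}s_A(g^C)\,s_A(m).
\end{equation}
The first entry of $\mathbf M_P(A)$ is at least $\kappa/N$. Dividing by it gives $\E_{P_A}ZZ^\top$, whose entries are bounded by $L/\kappa$. Together with the eigenvalue bound, this shows that for $P,P'\in\cP$,
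\begin{equation}\label{stab}
|\mathbf b_P(A)-\mathbf b_{P'}(A)|\le CN\,|\mathbf M_P(A)-\mathbf M_{P'}(A)|_\infty .
\end{equation}

\emph{Sets that are good for two laws.} Put
$$\widetilde m(\chi)=\inf_{\chi'}\{m(\chi')+Lh^{\alpha-1}d(\chi,\chi')\}.$$
Since $d^\alpha\le h^\alpha+h^{\alpha-1}d$, we have $|\widetilde m-m|\le Lh^\alpha$. The function $f=\widetilde m/(Lh^{\alpha-1})$ belongs to $\cL$, and $s_A(f)\le h$ implies $s_A(m)\le2Lh^\alpha$. The same construction applies to each $g_j^C$ when $\gamma>0$. When $\gamma=0$, we have $s_A(g_j^C)\le L$ for all $A$.

Two laws $P,P'\in\cP$, with parameters $\bb,\bb'$, give at most $q=2p+2$ such functions. By the choice of $Q$ and (\ref{bias}),
\begin{equation}\label{good}
Q\big\{A:\ |\mathbf b_P(A)-\bb|+|\mathbf b_{P'}(A)-\bb'|\le Ch^{\alpha+\gamma}\big\}\ge e^{-N}.
\end{equation}

\emph{Sampling error.} The entries of $ZZ^\top$ have second moments at most $L$, so truncation changes their means by at most $LN^{-2}$. Let
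$$\mathcal B=\{A:|\widehat{\mathbf M}(A)-\mathbf M_P(A)|_\infty>(L+1)N^{-2}\}.$$
Since $n=N^{10}$, Hoeffding's inequality gives $\E Q(\mathcal B)\le2(p+2)^2e^{-N^2/2}$. Hence $Q(\mathcal B)\le e^{-N}/3$ outside an event of probability at most $C/N$.

When $Q(\mathcal B)\le e^{-N}/3$, the criterion (\ref{crit}) is at most $e^{-N}/3$ at $P^*$, and therefore at $\widehat P$. Apply (\ref{good}) with $P'=\widehat P$. Some set $A$ counted in (\ref{good}) lies neither in $\mathcal B$ nor among the sets counted in (\ref{crit}). For this $A$, (\ref{stab}) gives $|\mathbf b_P(A)-\mathbf b_{\widehat P}(A)|\le C/N$. The triangle inequality proves (\ref{up}).

Finally, put $b=1/(41(q+14))$ and apply Lemma \ref{tuples} with the integer $\lfloor n^{1/(40(q+14))}\rfloor$, which exceeds $n^b$ for large $n$. This gives $h\le C(\rho(n^b)+n^{-b})$. Since $1/N\le n^{-2b}$, (ii) follows.

If $\rho(N^2)\asymp\rho(N)>0$, iteration and monotonicity give $\rho(n^{15})\asymp\rho(n^b)\asymp\rho(n)\ge(\log n)^{-C}$ for large $n$. This proves the last assertion. $\Box$

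\subsection{Proof of Theorem \ref{th2}}

For (i), take the dictionary that consists of one ball of radius $r$ and mass at least $1/N$.

For (ii), we use randomly shifted distances, as in \cite{mpx13}. Cover $S$ by balls $B(z_j,r)$, $j\le M=e^{\psi_S(r)}$; we may assume $M<\infty$. Put $\tau=\log(16M)$ and $\lambda=r/\tau$. With independent standard Gumbel variables $G_j$, define
$$
f(\chi)=\max\Big\{-2r,\ \max_{j\le M}\big(\lambda[G_j]_\tau-d(\chi,z_j)\big)\Big\}.
$$
Then $f\in\cL$, and $f(\chi)$ depends only on the $G_j$ with $d(\chi,z_j)<3r$. So the independence condition of Lemma \ref{range} holds with $R=6r$.

With probability at least $1-2Me^{-\tau}=7/8$, all $|G_j|$ are at most $\tau$. In that case $f(\chi)=\max_j(\lambda G_j-d(\chi,z_j))$ for $\chi\in S$. The latter maximum is a Gumbel variable of scale $\lambda$, so its density is at most $1/(e\lambda)$. For $h=\lambda/8$ we obtain $P(|f(\chi)-x|\le4h)\le1/8+1/e<1/2$. Lemma \ref{range} gives (ii).

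For (iii), the balls of radius $(k+1)^{-H}$ are the cylinders of length $k$, which have mass $2^{-k}$. This gives the order of $\log\phi$ and, by (i), the upper bound. For the lower bound, let $k=\lceil\log_2(64N^2)\rceil$. Let $f$ be constant on these cylinders, with independent values uniform on $[0,k^{-H}]$. Lemma \ref{range} applies with $S=\cF$, $R=(k+1)^{-H}$ and $h=k^{-H}/16$. $\Box$

\subsection{Proof of Theorem \ref{th3}}

By Theorem \ref{th1}, it suffices to bound $\rho$. By Lemma \ref{change}, we may assume $\mu=\mu_0$.

\smallskip
\emph{Lower bound under (A4).} Take $r=c(\log N)^{-H}$, with $c$ so small that $\phi(18r)\le1/(64N^2)$. Then $k=-\log\phi(r)$ satisfies $\log(64N^2)\le k\le C\log N$. Let $S=B(0,r)+2\sqrt{2k}\,\bH_1$. Since $\Phi(-\sqrt{2k})\le e^{-k}$, Lemma \ref{gauss}(ii) gives $\mu(S)\ge1-e^{-k}$. Lemma \ref{gauss}(i) gives $\psi_S(3r)\le5k$. Theorem \ref{th2}(ii), with radius $3r$, now yields $\rho(N)\ge c(\log N)^{-H-1}$.

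\smallskip
\emph{A random Hermite index.} Suppose $\rho(n^{15})>h\ge1/n$, and take $u$ from Lemma \ref{noise} with $q=1$. By (\ref{noise-eq}), $\E\int u^2d\mu\ge1/10$. The kernel $\Gamma(\chi,\chi')=\E u(\chi)u(\chi')$ satisfies
$$
\Gamma(\cX_1,\cX_2)=\E\big(u(\cX_1)u(\cX_2)-U_1U_2\mid\cX_1,\cX_2\big).
$$
Hence $\E\Gamma(\cX_1,\cX_2)^2\le\E|\Gamma(\cX_1,\cX_2)|\le2n^{-2}$. For any orthonormal basis of $\bH$, the Cauchy--Schwarz inequality then gives $\E\widehat u(\nu)^2\le\sqrt2/n$ for all Hermite coefficients.

Let $\nu=(\nu_i)$ be a random multi-index with probabilities proportional to $\E\widehat u(\nu)^2$. These probabilities are at most $15/n$, so
\begin{equation}\label{ent}
\log(n/15)\le\Ent(\nu)\le\sum_i\Ent(\nu_i).
\end{equation}

\emph{Upper bound under (A5).} Use the basis in (A5) and regard $u$ as a function of $\xi=(\xi_i)$. We apply the Maurey--Pisier rotation argument (\citealt{pis86}) to one coordinate. Let $\xi^t$ be $\xi$ with $\xi_i$ replaced by $\xi_i\cos t+\xi'\sin t$, where $\xi'$ is an independent standard normal variable. The velocity $-\xi_i\sin t+\xi'\cos t$ is standard normal and independent of $\xi^t$. Since $|u|\le1$, each realization of $u$ satisfies
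$$
\sum_\nu(1-\cos^{\nu_i}t)\,\widehat u(\nu)^2=\tfrac12\E_{\xi,\xi'}\big(u(\xi)-u(\xi^t)\big)^2\le\E_{\xi,\xi'}|u(\xi)-u(\xi^t)|\le t\int|\partial_iu|\,d\mu .
$$
For $t=l^{-1/2}$ and $\nu_i\ge l$, we have $1-\cos^{\nu_i}t\ge1-e^{-1/2}>1/3$. Thus $P(\nu_i\ge l)\le a_i/\sqrt l$, where $a_i=30\,\E\int|\partial_iu|\,d\mu$.

Almost everywhere, $\sum_{k\le i<2k}|\partial_iu|$ is the derivative of $u$ in a direction $\sum_{k\le i<2k}\pm e_i$. By (A5), it is at most $Ck^{-H}/h$. So Lemma \ref{entropy} applies with $\tau=1+H$ and $D=Ch^{-1/(1+H)}$. Now (\ref{ent}) gives $h\le C(\log n)^{-H-1}$. By monotonicity, $\rho(N)\le C(\log N)^{-H-1}$.

\smallskip
\emph{Upper bound under (A4) alone.} Use an eigenbasis of the trace class operator $\E\int\nabla u\otimes\nabla u\,d\mu$ on $\bH$. Coordinates with eigenvalue zero have $\nu_i=0$ a.s.\ and can be ignored. Order the other eigenvalues as $\sigma_1^2\ge\sigma_2^2\ge\cdots$. Lemma \ref{gauss}(iv) gives $P(\nu_i\ge l)\le10\sigma_i^2/l$.

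On the span of the first $k$ eigenvectors, $\sigma_k\|z\|_{\bH}\le160\|z\|/h$. By a volume comparison, the $\bH$-ball of radius $t=\sqrt{k/2}$ in this span contains $2^k$ points at mutual $\bH$-distances at least $t/2$. Choose $r=Ck^{-H}$ with $-\log\phi(r)\le k/4$. Since $e^{t^2/2}/\phi(r)\le e^{k/2}<2^k$, Lemma \ref{gauss}(i) shows that two of the points are within $2r$ in norm. Hence $\sigma_k\le Ck^{-H-1/2}/h$.

Lemma \ref{entropy} now applies with $a_i=10\sigma_i^2$, $\tau=1+2H$ and $D=Ch^{-2/(1+2H)}$. By (\ref{ent}) and monotonicity, $\rho(N)\le C(\log N)^{-H-1/2}$. $\Box$

\subsection{Proof of Theorem \ref{th4}}

Let $D=\lceil C_0\log n\rceil$, with $C_0$ large. There are linear functionals $\xi_1,\ldots,\xi_D$ of norm at most $1/s$ that are independent and standard normal under $\mu$. In case (i), take the first standardized principal components, with $s\asymp D^{-H-1/2}$. In case (ii), take $\xi_j(\chi)=\sqrt D\,\{\chi(j/D)-\chi((j-1)/D)\}$, with $s=1/(2\sqrt D)$.

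Let $P_j$ be the law given by $\bb=0$, $\delta=1$ and
$$
X=s^\gamma\sin\xi_j(\cX)+\eta,\qquad Y=s^\alpha\sin\xi_j(\cX)/2+\varepsilon
$$
when $\gamma>0$. When $\gamma=0$, replace the factor $s^\gamma$ by $1/10$. Here $\cX,\eta,\varepsilon$ are independent, $\eta$ is uniform on $[-3/2,3/2]$, and $\varepsilon$ is uniform on $[-1,1]$. For large $n$, $P_j\in\cP_1$.

Write $|\mathbf S|_1=\sum_{i,l}|S_{il}|$. Row $i$ of $\mathbf I-\mathbf W$ has $\ell^1$ norm $2(1-W_{ii})$ and $\ell^2$ norm at least $1-W_{ii}$. Hence $0<|\mathbf S|_1\le4\,\mathrm{tr}\,\mathbf S$. Since $\eta$ is continuous and $|X|\le5/2$, we also have $0<\mathbf X^\top\mathbf S\mathbf X\le7|\mathbf S|_1$ a.s. With $\mathbf z_j=(\sin\xi_j(\cX_i))_{i\le n}$, it follows that
\begin{equation}\label{k1}
\E_{P_j}\big(|\widehat\bb^{\mathbf W}|\ \big|\ \cX_1,\ldots,\cX_n\big)\ge\frac{\E_{P_j}(\mathbf X^\top\mathbf S\mathbf Y\mid\cX_1,\ldots,\cX_n)}{7|\mathbf S|_1}\ge c\,s^{\alpha+\gamma}\,\frac{\mathbf z_j^\top\mathbf S\mathbf z_j}{|\mathbf S|_1}\ge0 .
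\end{equation}
Let $v=\E\sin^2\xi_1(\cX)>0$. For large $C_0$, Hoeffding's inequality and a union bound give $|D^{-1}\sum_j\mathbf z_j\mathbf z_j^\top-v\mathbf I|_\infty\le v/8$ with probability at least $1/2$. On that event,
$$
\frac1D\sum_{j=1}^D\mathbf z_j^\top\mathbf S\mathbf z_j\ge v\,\mathrm{tr}\,\mathbf S-\frac v8|\mathbf S|_1\ge\frac v8|\mathbf S|_1 .
$$
Averaging (\ref{k1}) over $j$ and over the curves shows that the risk under some $P_j$ is at least $cs^{\alpha+\gamma}$. $\Box$

\end{document}
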